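# Counting the Splits of Modal Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning algorithm for modal decision trees groups together formulas that differ in one numerical threshold, and evaluates a whole group from one scalar per instance. We ask what happens when $k$ thresholds vary together, on $m$ instances with $N$ worlds each. We prove a decidable dichotomy that covers every syntax tree. Either a constant number of threshold tuples describes each instance and the VC dimension of the group is bounded, or $\Omega(N)$ tuples are needed and the VC dimension is at least $\lg N-O(1)$. The number of distinct splits can reach $\Theta(m^kN^{k-1})$, matching the number of candidates that the algorithm examines. It can also grow with a fractional exponent: for every $d$, a formula with three thresholds and modal depth $d$ induces $\Theta(m^3N^{2-1/d})$ splits.

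**Keywords:** Modal decision trees · Memoization · VC dimension

## 1 Introduction

*Modal decision trees* [8,9] classify finite Kripke structures by testing modal formulas whose letters compare numerical variables with thresholds. Learning a test means choosing a syntax tree and then its thresholds. The number of different ways in which the thresholds can split a dataset governs the cost of an exhaustive search. It also determines the *VC dimension*, and hence the amount of data needed to choose the thresholds reliably [6].

Formulas with free thresholds have been studied in parametric temporal logic, where the aim is to compute the *validity domain* of a signal [1,3]. General upper bounds on the VC dimension of classes with real parameters are given in [10]. The closest statistical results are those of Sabato and Tishby [12] on multi-instance learning. For bags of size $N$ and a base class of dimension $k$, they prove an $O(k\lg N)$ upper bound, and match it up to a constant factor for hyperplanes and for specially constructed classes. These results do not tell which modal formulas pay the factor $\lg N$, or with which coefficient.

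Manzella, Pagliarini, Sciavicco, and Stan [11] call two formulas *siblings* if they differ only in the constant at one leaf. They show that a single scalar per instance decides all siblings in a group, so that about $m$ candidates suffice instead of $mN$. All other thresholds are still enumerated in full. In this paper, we ask for which formulas this memoization extends to all thresholds at once, and how many siblings really differ when it does not. We show that it extends exactly when the VC dimension is bounded, and that otherwise the dependence on $N$ is at least linear (Theorem 1). We then show that the enumeration in [11] is tight up to a constant factor for every $k$ (Theorem 2), and that every exponent $2-1/d$ occurs with three thresholds (Theorem 3). Fractional exponents in the *sample size* are familiar from the theory of VC density [2]; ours concern the size of a single instance.

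## 2 Sibling Formulas

An *instance* $\mathfrak I$ is a finite Kripke frame with an initial world, together with a real value for each variable at each world. Formulas have the usual semantics and are evaluated at the initial world.

**Definition 1.** A *template* $\varphi(x_1,\dots,x_k)$ is a formula built with $\wedge,\vee,\Diamond,\Box$ from $\top$, $\bot$, *fixed letters* $V\bowtie c$ with $c\in\mathbb R$, and *free letters* $V\bowtie x_j$, where $\bowtie\in\{\ge,<\}$ and each *threshold* $x_j$ occurs exactly once. Its *siblings* are the formulas $\varphi(a)$ with $a\in\mathbb R^k$. The *domain* of $\mathfrak I$ is $D(\mathfrak I)=\{a\mid \mathfrak I\Vdash\varphi(a)\}$.

Different letters may use the same variable, and the two test operators are those used in [11, Lemma 1]. Thus every path-formula considered there becomes a template when we push negations to the letters and free any set of its constants.

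**Definition 2.** The *split* induced by $\varphi(a)$ on $\mathfrak I_1,\dots,\mathfrak I_m$ is $\{i\mid a\in D(\mathfrak I_i)\}$. We denote by $\sigma_\varphi(m,N)$ the largest number of splits induced by the siblings of $\varphi$ on $m$ instances with at most $N$ worlds each. The *VC dimension* $vc_\varphi(N)$ is the largest $m$ with $\sigma_\varphi(m,N)=2^m$.

Hidden constants may depend on the template. We orient each axis of $\mathbb R^k$ so that moving up weakens the corresponding letter; domains are then up-sets. The values in finitely many instances cut each axis into finitely many intervals on which no letter changes, so we may regard domains as up-sets in a finite grid. The minimal points of an up-set are its *corners*. Their number does not change when the grid is refined.

**Definition 3.** A template is *memoizable* if the number of corners of $D(\mathfrak I)$ is bounded by a constant independent of $\mathfrak I$.

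With $b$ corners, $kb$ scalars decide all siblings on an instance. The case $k=b=1$ is the memoization of [11]. Enumerating $k-1$ thresholds and memoizing the last one gives:

$$\sigma_\varphi(m,N)\le (m+1)(mN+1)^{k-1}. \tag{1}$$

Moreover, taking logarithms in $2^m\le\sigma_\varphi(m,N)$ shows that:

$$\sigma_\varphi(m,N)=O(m^kN^e)\quad\text{implies}\quad vc_\varphi(N)\le e\lg N+O(\lg\lg N). \tag{2}$$

## 3 Memoizable Templates

We show that a non-memoizable template has an obstruction in just two thresholds, and that this obstruction can be stretched at linear cost.

Let $\psi(x,y)$ be a template with two thresholds. A *scale* of length $L$ is a pair of strictly monotone real sequences $a_1,\dots,a_L$ and $b_1,\dots,b_L$, where the letter of $x$ gets stronger along the first and the letter of $y$ gets weaker along the second. For a subformula $\chi$, we write $\chi[i,j]$ for $\chi(a_i,b_j)$. Thus $\chi[i,j]$ implies $\chi[i',j']$ whenever $i'\le i$ and $j'\ge j$.

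**Definition 4.** A world is a *ladder* for $\chi$ if it satisfies $\chi[i,j]$ for all $i<j$ and falsifies $\chi[i,j]$ for all $i>j$. A scale is *normal* if there are open intervals $X\supseteq\{a_i\}$ and $Y\supseteq\{b_i\}$, containing no constant of $\psi$, such that either $X\cap Y=\emptyset$, or $X=Y$ and $a_i=b_i$ for all $i$.

Ladders are a form of the order property, and the swapping argument below is a standard device of stability theory [13].

**Lemma 1.** *If $\varphi$ is not memoizable, then for every $L$ one can fix all but two of its thresholds so that the resulting template $\psi$ has a ladder on a normal scale of length $L$.*

*Proof.* Take a domain $D$ with sufficiently many corners. By Ramsey's theorem, there is a long sequence $c^1,c^2,\dots$ of corners in which each coordinate is constant, strictly increasing, or strictly decreasing. Let $A$ and $B$ be the sets of increasing and decreasing coordinates. Both are non-empty, since corners are incomparable.

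For an injective assignment $\iota$ of indices to $A\cup B$, let $c^\iota$ have coordinate $c_j^{\iota(j)}$ for $j\in A\cup B$, and the constant coordinates elsewhere. By Ramsey's theorem again, we may assume that whether $c^\iota\in D$ depends only on the order that $\iota$ induces on $A\cup B$. If all of $B$ precedes all of $A$, then $c^\iota$ is above the corner $c^{\min\iota(A)}$, so it is in $D$. If all of $A$ precedes all of $B$, then $c^\iota$ is strictly below the corner $c^{\max\iota(A)}$, so it is not.

We can pass from the first kind of order to the second by repeatedly swapping some $p\in B$ with a $q\in A$ that immediately follows it. One such swap leads out of $D$. Fix the coordinates before this pair at the smallest indices and those after it at the largest ones, respecting their order. Letting $\iota(p)$ and $\iota(q)$ range over the remaining indices gives an arbitrarily long ladder.

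To make its scale normal, choose real representatives with $a_i\ne b_j$ for all $i,j$. Pass to a subsequence on which the comparison of $a_i$ with $b_j$, for $i\neq j$, depends only on whether $i<j$. There are two cases.

- The comparison is the same for $i<j$ and for $i>j$. After dropping the first and last index, the two sequences span disjoint intervals.
- The two comparisons differ. Then $a_j$ lies between $b_{j-1}$ and $b_{j+1}$ for every inner index $j$. Keep only the even inner indices. For two such indices $i\ne j$, the formulas $\psi[i,j-1]$, $\psi[i,j]$, and $\psi[i,j+1]$ have the same truth value, and by monotonicity so does $\psi(a_i,a_j)$. Hence we may replace each $b_j$ by $a_j$.

Finally, $\psi$ has boundedly many constants, so on some long block of consecutive indices neither sequence meets or crosses one. ∎

We shall use the following *retiming* operation. Consider two normal scales with the same $X,Y$, of lengths $L_0$ and $L$, and a non-decreasing map $h:\{1,\dots,L\}\to\{1,\dots,L_0\}$. Every structure $\mathfrak K$ has a copy $\mathfrak K^h$, on the same frame and with the same truth values for the fixed letters, such that for all subformulas $\chi$:

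$$\mathfrak K^h,w\Vdash\chi[i,j]\ \text{ on the second scale}\iff \mathfrak K,w\Vdash\chi[h(i),h(j)]\ \text{ on the first}. \tag{3}$$

Indeed, for a value $v\in X$, the set $\{i\mid v\ge a_{h(i)}\}$ is an initial or a final segment, according to the direction of the sequence. Replace $v$ by a value in $X$ that cuts out the same segment on the second scale. Treat $Y$ likewise, and leave all other values unchanged.

**Lemma 2.** *Let $\psi(x,y)$ have modal depth $d$ and a ladder on a normal scale of length $2^{d+2}$. Then, for every $L$, it has a ladder on a normal scale of length $L$ in a structure with $O(L)$ worlds.*

*Proof.* Let $\mathfrak K$ be the given structure, and fix a target scale of length $L$ with the same $X,Y$. Call two worlds *equivalent* if they satisfy the same modal formulas over the fixed letters of $\psi$. We prove the following by induction on a subformula $\chi$ of modal depth $d'$:

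> If $w\in\mathfrak K$ is a ladder for $\chi$ on a subsequence of the given scale of length $2^{d'+2}$, then some structure with $O(L)$ worlds contains a world equivalent to $w$ that is a ladder for $\chi$ on the target scale.

Both thresholds must occur in $\chi$, so it is not a letter or a truth constant.

Suppose that $\chi$ is a conjunction or a disjunction. If the two thresholds lay in different conjuncts, then $\chi[1,2]$ and $\chi[3,4]$ would imply $\chi[3,2]$. If they lay in different disjuncts, then $\neg\chi[2,1]$ and $\neg\chi[4,3]$ would imply $\neg\chi[2,3]$. So one operand has no thresholds, $w$ is a ladder for the other, and the inductive hypothesis applies.

Suppose that $\chi=\Diamond\theta$, and let $2n$ be the length of the ladder. Every successor $u$ of $w$ falsifies $\theta[i,j]$ for $i>j$. Create a world $w'$ with the values of $w$. For each $u$, give $w'$ one successor, in a disjoint structure, as follows.

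- If $u$ falsifies some $\theta[s,s]$, take its copy under the constant retiming $h=s$. This copy falsifies every $\theta[i,j]$.
- Otherwise $u$ is a ladder for $\theta$, by monotonicity. Take the world given by the inductive hypothesis.

Now $w'$ is equivalent to $w$ and falsifies $\chi[i,j]$ for $i>j$. It remains to add witnesses for $i<j$. Choose a successor $u$ of $w$ that satisfies $\theta[n,n+1]$.

- If $u$ satisfies $\theta[s,s]$ for all $s\le n$, or for all $s>n$, then it is a ladder for $\theta$ on that half. Add the world given by the inductive hypothesis.
- Otherwise $u$ falsifies $\theta[s,s]$ and $\theta[s',s']$ for some $s\le n<s'$. It also falsifies $\theta[s',s]$ and satisfies $\theta[s,s']$. For each $r<L$, add its copy under the retiming that sends $1,\dots,r$ to $s$ and all other indices to $s'$. By (3), this copy satisfies $\theta[i,j]$ exactly when $i\le r<j$.

The added successors are equivalent to $u$, so $w'$ is as required. We have used $O(L)$ copies of $\mathfrak K$ and a bounded number of inductively built structures.

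The case $\chi=\Box\theta$ is dual: exchange truth with falsity and $[i,j]$ with $[j,i]$. ∎

**Theorem 1.** *For every template $\varphi$, exactly one of the following holds:*

1. *$\varphi$ is memoizable, $\sigma_\varphi(m,N)=O(m^k)$, and $vc_\varphi(N)=O(1)$;*
2. *some instances with at most $N$ worlds have $\Omega(N)$ corners, and*

$$\lg N-O(1)\le vc_\varphi(N)\le (k-1)\lg N+O(\lg\lg N).$$

*Given $\varphi$ and the order of its constants, it is decidable which case holds.*

*Proof.* If every domain has at most $b$ corners, then the corners of $m$ domains cut each axis into at most $bm+1$ intervals. Hence $\sigma_\varphi(m,N)\le(bm+1)^k$, which gives the first case.

Otherwise, Lemmas 1 and 2 give a ladder of length $L=\Omega(N)$ on at most $N$ worlds. For $r<r'$, no corner lies below both $[2r-1,2r]$ and $[2r'-1,2r']$, since their meet $[2r'-1,2r]$ is outside the domain. Thus there are $\Omega(N)$ corners.

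Next, keep $2R$ indices on which $\psi[i,i]$ has the same truth value, with $R=\lfloor L/4\rfloor$, and renumber them. For $r\le R$, let the $r$-th *test sibling* be $\psi[2r-1,2r]$ if this value is false, and $\psi[2r,2r-1]$ if it is true. Given $S\subseteq\{1,\dots,R\}$, retime by the map that sends $2r$ to $2r-1$ for $r\in S$ and fixes all other indices. This flips exactly the test siblings in $S$, so every truth pattern on them is realized by an instance. The $\lfloor\lg R\rfloor$ instances whose patterns are the low-order binary digits of $r$ are shattered. The upper bound follows from (1) and (2).

Finally, by the two lemmas, the second case holds exactly when some restriction to two thresholds has a ladder on a normal scale of length $2^{d+2}$. Only the relative order of the numbers involved matters, and there are finitely many such orders. For each of them, a modal formula expresses the ladder conditions and the consistency of the letters on each variable up to depth $d$. Its satisfiability in a finite structure is decidable [5]. ∎

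The gap relies on the thresholds being independent, as they are in a modal decision tree. Consider, with one threshold shared by several equality tests, the formula:

$$\Diamond(V=x)\wedge\Box\big(\Diamond(U=x)\wedge(V=x\to\Box(W=x))\big).$$

If it holds for $L$ values of $x$, then all $L^2$ pairs of these values occur as values of $(U,W)$. Conversely, any set of $L$ values is the domain of a tree with $1+L+L^2$ worlds. Its VC dimension is therefore $\frac12\lg N+O(\lg\lg N)$.

## 4 Extremal Templates

From now on, let $p_j$ be the letter $V_j<x_j$, with distinct variables $V_j$. A template is *plain* if its only letters are $p_1,\dots,p_k$. For an instance with integer values, a point $a\in\mathbb Z^k$ is *sharp* if it is in the domain, but leaves it when any one coordinate is decreased by $1$. The next lemma combines a perturbation argument with the binary addressing used in [12].

**Lemma 3.** *Let $\varphi$ be plain, and let $\mathfrak I$ have integer values and at most $N$ worlds. Suppose that the projection of its sharp points onto some $k-1$ coordinates contains a product of non-empty sets $T_j$. Put $\ell=\sum_j\lfloor\lg|T_j|\rfloor$. Then $vc_\varphi(N)\ge\ell$ and, for $m\ge\ell$:*

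$$\sigma_\varphi(m,N)\ge 2^\ell\big(\lfloor (m-\ell)/k\rfloor+1\big)^k.$$

*Proof.* Given $j$ and $T\subseteq\mathbb Z$, modify $\mathfrak I$ by adding $1$ to each value $v$ of $V_j$ with $v+1\notin T$. At a sharp point $a$, the letter $p_j$ now behaves as it did at $a_j$ if $a_j\in T$, and as it did at $a_j-1$ otherwise. So the new instance accepts $a$ exactly when $a_j\in T$. Number the elements of each $T_j$, and take one such instance for each of the $\lfloor\lg|T_j|\rfloor$ low-order binary digits. These $\ell$ instances are shattered by sharp points.

Let $r=\lfloor(m-\ell)/k\rfloor$, and consider the points $a-\delta$ with $a$ sharp and $\delta\in\{0,\frac1{r+1},\dots,\frac r{r+1}\}^k$. The instances above do not distinguish $a-\delta$ from $a$. For each $j\le k$ and $1\le i\le r$, add a copy of $\mathfrak I$ in which all values of $V_j$ are increased by $\frac i{r+1}$. This copy accepts $a-\delta$ exactly when $\delta_j+\frac i{r+1}<1$. The split on these $kr$ copies therefore determines $\delta$. ∎

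An instance can act as a monotone circuit whose inputs are the thresholds, with worlds as gates. To obtain many sharp points, we compare the sum of the thresholds with a constant, using only linearly many gates. We adapt Berkowitz's observation [4] that, when the sum of the inputs is known, the negation of one input is a monotone function of the others. A coarse version of this negation suffices.

**Lemma 4.** *Let $k\ge2$, $\lambda=\lceil\lg k\rceil$, $s\geq 2$, and $S=s^2-1$. There is a monotone circuit over the tests $[x_j\ge c]$ that, on $\{0,\dots,S\}^k$, accepts all points with sum $S$ and rejects all points with sum $S-1$. It has $O(s^2)$ gates, arranged in $2\lambda+1$ rounds, each consisting of a layer of conjunctions followed by a layer of disjunctions.*

*Proof.* For non-negative integers $u,v$, we have:

$$[u+v\ge\gamma]=\bigvee_{\alpha+\beta=\gamma}[u\ge\alpha]\wedge[v\ge\beta].$$

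If $u$ and $v$ range over $O(s)$ values, all these tests take one round and $O(s^2)$ gates. Put $y_j=s\sum_{i\ne j}\lfloor x_i/s\rfloor$. Since $[\lfloor x_i/s\rfloor\ge\alpha]=[x_i\ge\alpha s]$, binary trees of such additions compute all threshold tests on all $y_j$ in $\lambda$ rounds.

Let $R=k^2s+2$. In the next round, for $0\le c\le S$ and $\alpha\in\mathbb Z_R$, compute:

$$E_j(c)=[x_j\ge c]\wedge[y_j\ge S-c-ks],\qquad G_j(\alpha)=\bigvee_{c\equiv\alpha\ (\mathrm{mod}\ R)}E_j(c).$$

The output is the disjunction of $G_1(\alpha_1)\wedge\dots\wedge G_k(\alpha_k)$ over all $\alpha_1+\dots+\alpha_k\equiv S\pmod R$. Combining two families at a time, as above but modulo $R$, computes it in $\lambda$ rounds with $O(R^2)$ gates. Gates with a single input carry values between layers.

Note that $0\le\sum_{i\ne j}x_i-y_j\le ks$. If the sum is $S$, then every $E_j(x_j)$ holds and the circuit accepts. Suppose that the sum is $S-1$ and the circuit accepts. Then $E_j(c_j)$ holds for some $c_1,\dots,c_k$ with $\sum_j c_j\equiv S\pmod R$. This gives $c_j\le x_j\le S-y_j\le c_j+ks$. Hence $1\le S-\sum_j c_j\le k^2s+1<R$, a contradiction. ∎

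**Theorem 2.** *For $k\ge2$, let $\varphi=(\Diamond\Box)^{2\lceil\lg k\rceil+1}(p_1\wedge\dots\wedge p_k)$. Then:*

$$\sigma_\varphi(m,N)=\Theta(m^kN^{k-1})\ \text{ for } m\ge2k\lg N,\qquad vc_\varphi(N)=(k-1)\lg N+O(\lg\lg N).$$

*Proof.* Turn the gates of Lemma 4 into worlds, with the inputs of a gate as its successors and the output as the initial world. Represent the test $[x_j\ge c]$ by a world with $V_j=c-1$ and all other values equal to $-1$. Choose $s=\Theta(\sqrt N)$ so that there are at most $N$ worlds.

Every tuple of positive integers with sum $S$ is sharp. Lemma 3 applies with $T_1=\dots=T_{k-1}=\{1,\dots,\lfloor S/k\rfloor\}$ and gives both lower bounds. The upper bounds are (1) and (2). ∎

Up to equivalence, this template is a path-formula in the sense of [11, Definition 7], and so are those of the next section. No backward-edges are needed. Each letter or modality takes one edge, and the left and right turns, chosen from the bottom up, select the connectives. With lookahead $t$ and enough variables, a single template examined by *ModalCART* can therefore induce $(mN)^{t-O(\lg t)}$ different splits.

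## 5 Fractional Templates

For $d\ge1$, define:

$$\varphi_d=\Diamond\big(p_3\wedge\underbrace{\Box\Diamond\Box\cdots}_{d-1}(p_1\circ p_2)\big),$$

where $\circ$ is $\wedge$ for odd $d$ and $\vee$ for even $d$. For example, $\varphi_2=\Diamond(p_3\wedge\Box(p_1\vee p_2))$. For $0\le i<d$, let $\gamma_i$ be the subformula consisting of $p_1\circ p_2$ and the $i$ innermost modalities.

**Lemma 5.** *$\sigma_{\varphi_d}(m,N)=O(m^3N^{2-1/d})$.*

*Proof.* We first count the corners of one domain. Identify each of the first two axes with $\{1,\dots,n\}$, where $n=N+1$. Each world $w$ gives a non-increasing function $x\mapsto\min\{y\mid w\Vdash\gamma_i(x,y)\}$, with value $\infty$ if there is no such $y$. These functions, together with the constants $1$ and $\infty$, form *level $i$*. For $i\ge1$, each of them is the minimum or the maximum of a non-empty family from level $i-1$.

A *run* of a function is a maximal interval on which it is constant. Every run at level $i\geq 1$ shares its value and one of its ends with a run at level $i-1$. For a minimum, take a function attaining it at the left end of the run; for a maximum, use the right end.

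Let $E_i$ be the set of pairs $(x,f(x))$ where $x$ is an end of a run of a function $f$ at level $i$. Let $F_i(r)$ count the pairs $(x,y)$, with $x\in\mathbb Z$, such that $|x-x'|<r$ for some $(x',y)\in E_i$. Functions at level $0$ have at most two runs, so $F_0(r)\le8(N+2)r$.

Let $\rho=\lceil N^{1/d}\rceil$. A function has at most $n/(\rho r)$ runs with more than $\rho r$ elements, and each contributes at most $4r$ to $F_i(r)$. Both ends of any other run are within horizontal distance $\rho r$ of a point of $E_{i-1}$. Therefore:

$$F_i(r)\le \frac{4n(N+2)}{\rho}+F_{i-1}\big((1+\rho)r\big).$$

Unfolding the recurrence gives:

$$|E_{d-1}|=F_{d-1}(1)=O(N^2/\rho+N\rho^{d-1})=O(N^{2-1/d}).$$

If $(x,y,z)$ is a corner, then $(x,y)$ is a minimal point for $\gamma_{d-1}$ at a witnessing successor, so it belongs to $E_{d-1}$. Different corners have different projections. Hence a domain has $O(N^{2-1/d})$ corners.

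We now use the linear complexity of unions of orthants in three dimensions (cf. [7]): an up-set with $M$ corners has at most $2M+1$ maximal non-members. To see this, insert the planar projections of the corners in order of their third coordinate. The planar complement starts with one maximal point, and each insertion creates at most two new ones. The maximal non-members project injectively to these points. Reversing the order gives the same bound with corners and maximal non-members exchanged. Since the complement of an intersection is the union of the complements, an intersection of at most three domains also has $O(N^{2-1/d})$ corners.

Finally, let a point $a$ induce the split $J$ on $m$ instances. Choose a corner $a'\le a$ of $\bigcap_{i\in J}D(\mathfrak I_i)$; it induces the same split. For each coordinate of $a'$ that can be decreased, one of these domains excludes the decreased point. So $a'$ is a corner of an intersection of at most three of the domains, and there are $O(m^3)$ such intersections. ∎

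**Lemma 6.** *For every even $r\ge4$, there is an instance with integer values and $2dr^d+1$ worlds whose sharp points for $\varphi_d$, projected onto the first and third coordinates, contain a product of two sets of sizes $r^d/2$ and $r^{d-1}$.*

*Proof.* In $\mathbb Z^2$, consider the points $(a,c-a)$ with $a\equiv\alpha\pmod P$. Let $A(c,P,\alpha)$ be the set of points lying weakly above at least one of them, and let $B(c,P,\alpha)$ be the set of points lying weakly below none of them. A family $(G_\alpha)_{\alpha\in\mathbb Z_P}$ of up-sets is:

- an *$A$-family of type $(c,P,h)$* if each $G_\alpha$ agrees with $A(c,P,\alpha)$ wherever $x+y\le c+h$;
- a *$B$-family of type $(c,P,h)$* if each $G_\alpha$ agrees with $B(c,P,\alpha)$ wherever $x+y\ge c-h$.

Let $P'$ divide $P$, and let $0\le\ell\le\min(h,P'-2)$. We claim that *unions of members of an $A$-family of type $(c,P,h)$ yield a $B$-family of type $(c+\ell,P',\ell)$.*

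For $\beta\in\mathbb Z_{P'}$, let $Z$ be the union of the integer intervals $[b-\ell,b]$ with $b\equiv\beta\pmod{P'}$. These intervals are separated by gaps. Let $G'_\beta$ be the union of the $G_\alpha$ with $\alpha\notin Z$, which is well defined because $P'$ divides $P$. For a point with $x+y\ge c$, put $I=[c-y,x]$, so that $(x,y)\ge(a,c-a)$ exactly when $a\in I$.

If $I\not\subseteq Z$, then $(x,y)\in G'_\beta$. If $I\subseteq Z$, then $I$ lies in a single interval $[b-\ell,b]$. In this case $x+y\le c+\ell\le c+h$, and so $(x,y)\notin G'_\beta$. The condition $I\subseteq[b-\ell,b]$ says exactly that $(x,y)\le(b,c+\ell-b)$, which proves the claim. By complementing and reflecting through the origin, *intersections of members of a $B$-family of type $(c,P,h)$ yield an $A$-family of type $(c-\ell,P',\ell)$.*

Put $P_i=2r^{d-i}$. Level $0$ consists of the sets $A(0,P_0,\alpha)$ if $d$ is odd, and of the sets $B(0,P_0,\alpha)$ if $d$ is even; this is a family of type $(0,P_0,h)$ for every $h$. For $i=1,\dots,d-1$, obtain level $i$ by applying the claim, or its dual, to each family at level $i-1$, with $P'=P_i$ and with each:

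$$\ell_i\in\{r^{d-1-i},\,2r^{d-1-i},\,\dots,\,r^{d-i}\}.$$

The hypotheses hold, since $\ell_i\le r^{d-i}\le P_i-2$ and, for $i>1$, $r^{d-i}\le\ell_{i-1}$. Level $i$ has $r^i$ families, and hence $2r^d$ sets.

The last level consists of $A$-families with $c=\pm(\ell_1-\ell_2+\cdots)$. These $r^{d-1}$ numbers are distinct, as one sees by reducing modulo successive powers of $r$. They satisfy $|c|\le r^{d-1}$, since the $\ell_i$ are non-increasing. Call their set $C$. The union of the family with parameter $c$ is the half-plane $x+y\ge c$.

Create a world for each set at each level, with the sets from which it was built as successors. Represent residues at level $0$ by $-r^d\le\alpha<r^d$. Within the square $|x|,|y|<r^d$, a set at level $0$ is given by $x\ge\alpha\wedge y\ge-\alpha$ or by $x>\alpha\vee y>-\alpha$. Suitable integer values of $V_1,V_2$ make $\gamma_0$ define it. By induction, within this square, $\gamma_i$ defines the intended set at each world of level $i$.

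Add an initial world whose successors are the worlds of level $d-1$, and put $V_3=-c-1$ on the family with parameter $c$. Unspecified values are $0$. Within the square, an integer point $(x,y,z)$ is in the domain exactly when:

$$x+y\ge c\ \text{ and }\ z\ge-c\quad\text{for some }c\in C.$$

Therefore $(a,c-a,-c)$ is sharp for all $c\in C$ and $0\le a<r^d/2$. ∎

**Theorem 3.** *For every $d\ge1$:*

$$\sigma_{\varphi_d}(m,N)=\Theta(m^3N^{2-1/d})\ \text{ for } m\ge4\lg N,\qquad vc_{\varphi_d}(N)=\Big(2-\frac1d\Big)\lg N+O(\lg\lg N).$$

*Proof.* The upper bounds follow from Lemma 5 and (2). For the lower bounds, apply Lemma 3 to the instance of Lemma 6 with $r=\Theta(N^{1/d})$. ∎

## 6 Conclusions

Constant-size memoization and a sample complexity independent of the number of worlds are the same property of a modal template, and this property is decidable. When it fails, the number of splits grows at least linearly with the number of worlds, given logarithmically many instances. The exponent can be as large as $k-1$, and it takes infinitely many values already for $k=3$.

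We have not determined the exponent of every template, nor shown that one always exists. In particular, we do not know whether $0$, $2$, and the numbers $2-1/d$ are the only possibilities for three thresholds. Our lower bounds use arbitrary Kripke frames, as allowed in [11]; the corresponding classification for the interval frames of time series remains open.
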